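# On the Uncomputability of Optimal Costs in Nonlinearly Priced Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhave, Krishna, and Trivedi showed that optimal reachability is undecidable for timed automata with nonlinear prices, using four clocks and prices that depend on both the delay and the clock values. We determine exactly which numbers are optimal costs. For non-negative polynomial prices with rational coefficients, the finite optimal costs are the non-negative upper semicomputable reals. Each is effectively realized with 13 clocks and one fixed convex quartic price of the delay. Hence the optimal cost cannot be approximated within any additive error, and the optimal reachability problem is $\Pi^0_2$-complete. This also refutes an approximation theorem for Lipschitz-continuous prices stated by the same authors.

We further show that the problem is undecidable with four clocks when the only non-zero price is the square of the delay, and with two clocks when polynomial prices may read the clocks. With such prices and a single clock that is never reset, the existence of a zero-cost run and the strict threshold problem are undecidable.

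## 1 Introduction

The timed automata of Alur and Dill [1] are a standard model of real-time systems. Priced timed automata [2, 3] charge a run for the time it spends in locations and for the edges it takes. Their basic optimization question is whether the infimum cost of reaching a target lies within a given budget.

For prices linear in the delay this question is PSPACE-complete, as shown by Bouyer et al. [6]. Jurdziński and Trivedi [12] extended that result to concave prices. Adding an opponent makes even the linear problem undecidable [7]. With weights of both signs the value of such a game is inapproximable [10], although approximation is possible under a time bound [20]. With several linear cost and reward variables the exact problem is also undecidable, while its gap version is decidable [8, 17].

The work closest to ours is that of Bhave, Krishna, and Trivedi [5], who consider one player and one cost but allow general nonlinear prices. Their main theorem is that optimal reachability is undecidable. The reduction uses four clocks and quadratic prices such as $(1-x-2t)^2$, which read a clock $x$ as well as the delay $t$. Correct simulations of a counter machine have cost zero. Incorrect simulations may be arbitrarily cheap, so the reduction does not exclude approximation. Indeed, [5] also states an approximation theorem for Lipschitz-continuous prices of the delay. We know of no later strengthening of their undecidability result.

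In this paper we show that optimal costs are as uncomputable as their definition allows. With polynomial prices, enumerating runs approximates the optimal cost from above. We prove the converse: every non-negative real that can be computably approximated from above is an optimal cost. This holds even if each location charges either nothing or $(t^2+2t-1)^2$. Inapproximability and the exact degree of undecidability follow. We also sharpen the undecidability theorem in two other directions, by simplifying the price to $t^2$ and by reducing the number of clocks.

We use several known ideas. Storing numbers in clocks that wrap around is the technique of Henzinger et al. [11]. Miller [15] simulated counter machines with irrational clock constants, and our encoding of integers as multiples of an irrational number follows that idea. Letting a simulation stop early at a cost that tends to zero comes from Bouyer, Jaziri, and Markey [7]. The main additional ingredient is an amplification argument. A run must partition a cube into boxes and repeat a simulation for each box. An incorrect simulation costs at least a fixed multiple of the volume of its box, so the total penalty is bounded below however small the boxes are.

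Section 2 gives the definitions and states the results. Section 3 proves the characterization of optimal costs, and Section 4 treats the restricted subclasses.

## 2 Priced Timed Automata

We write $\{w\}$ for the fractional part of a real $w$ and $\|w\|$ for its distance to the nearest integer. The set $\mathbb N$ contains $0$. A real is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Timed automata.** Let $X$ be a finite set of clocks. A valuation is a map $\nu:X\to\mathbb R_{\ge0}$. A guard is a conjunction of constraints $x\sim c$ with $x\in X$, $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A timed automaton has finitely many locations, each with a guard called its invariant, and finitely many edges $(\ell,g,Y,\ell')$.

A step from $(\ell,\nu)$ consists of one delay $t\ge0$, during which the invariant holds, followed by an edge $(\ell,g,Y,\ell')$ such that $\nu+t$ satisfies $g$. The step leads to $(\ell',(\nu+t)[Y:=0])$, which must satisfy the invariant of $\ell'$. A run is a finite sequence of steps. These are the canonical runs of [5].

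**Priced timed automata.** A priced timed automaton (PTA) charges $\pi_\ell(\nu,t)+\psi(e)$ for a step from $(\ell,\nu)$ with delay $t$ and edge $e$, where $\pi_\ell(\nu,t)\ge0$ and $\psi(e)\in\mathbb N$. The cost of a run is the sum of these charges. All our constructions have $\psi=0$.

A PTA is *polynomial* if each $\pi_\ell$ is a polynomial in $\nu$ and $t$ with rational coefficients. For a function $f$, an *$f$-automaton* is a PTA with $\psi=0$ in which every invariant bounds every clock by $2$, and every location is either *free* ($\pi_\ell=0$) or *priced* ($\pi_\ell(\nu,t)=f(t)$).

**Definition (Cost-optimal reachability problem).** Let $\mathsf{OptCost}(\ell,\ell')$ be the infimum of the costs of runs from $\ell$ to $\ell'$. Given a PTA, locations $\ell,\ell'$ and a rational $B$, the problem is to decide whether $\mathsf{OptCost}(\ell,\ell')\le B$.

We omit $\ell,\ell'$ when they are clear. Our results hold whether runs start from the zero valuation or from an arbitrary one.

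**Summary of Our Results.** Put
$$\varphi(t)=(t^2+2t-1)^2 .$$
This function is convex on $\mathbb R_{\ge0}$, since $\varphi''(t)=12t^2+24t+4$. Our main result is the following.

**Theorem 2.1.** *Given an algorithm computing a sequence $\kappa_0,\kappa_1,\dots$ of non-negative rationals, one can construct a $\varphi$-automaton with 13 clocks such that $\mathsf{OptCost}=\inf_n\kappa_n$.*

**Corollary 2.2.**

1. *For every integer $\Gamma\ge1$, no algorithm distinguishes $\mathsf{OptCost}=0$ from $\mathsf{OptCost}=\Gamma$ for $\varphi$-automata with 13 clocks.*
2. *Cost-optimal reachability for polynomial PTA is $\Pi^0_2$-complete. Hardness holds for $\varphi$-automata with 13 clocks and $B=0$.*
3. *The finite optimal costs of polynomial PTA are exactly the non-negative upper semicomputable reals. In particular, some of them are uncomputable.*

Part 1 contradicts [5, Theorem 2.3]. That theorem asserts that $\mathsf{OptCost}\le B+\varepsilon$ is decidable when clocks are bounded and prices are Lipschitz-continuous functions of the delay. We explain the discrepancy in Section 3.2.

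The next theorem keeps the four clocks of [5] and uses only the square of the delay.

**Theorem 2.3.** *It is undecidable whether $\mathsf{OptCost}\le 3/2$ for $t^2$-automata with four clocks.*

If prices may read the clocks, as in [5], fewer clocks suffice.

**Theorem 2.4.** *It is undecidable whether $\mathsf{OptCost}\le0$ for polynomial PTA with two clocks and prices of degree at most six.*

**Theorem 2.5.** *Consider polynomial PTA with one clock that is never reset, in which every run from $\ell$ to $\ell'$ lasts two time units. The following are undecidable:*

1. *whether some run from $\ell$ to $\ell'$ has cost zero, for prices of degree at most eight;*
2. *whether $\mathsf{OptCost}(\ell,\ell')<1$, for prices of unrestricted degree.*

The question in part 1 is the one targeted by the four-clock reduction in [5].

## 3 Inapproximability

**Phase programs.** We describe automata in a small programming language. A *phase program* has finitely many registers with values in $[0,1)$, initially $0$. It is a finite directed graph with an entry node and an exit node, whose edges carry the instructions below. Here $f$ is the price function, $r$ is a register, and $r'$ is a register or the constant $0$.

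| Instruction | Effect | Cost |
|---|---|---|
| $r:=*$ | give $r$ any value in $[0,1)$ | $0$ |
| $r:=r'$ | copy $r'$ to $r$ | $0$ |
| assume $r\le r'$ | continue only if $r\le r'$ | $0$ |
| shift$(r)$ | choose $t\in[0,1]$ and set $r:=\{r+t\}$ | $f(t)$ |
| close$(r)$ | none | $f(1-r)$ |
| split$(r)$ | choose $t_1,t_2,t_3\ge0$ with sum $1-r$ and $r+t_1<1$, and set $r:=r+t_1$ | $f(t_1)+f(t_2)+f(t_3)$ |

An execution starts at the entry, and is *complete* if it ends at the exit. Assumptions of equalities and disjunctions are obtained by sequencing and branching. We write $P^k$ for $k$ repetitions of $P$, and $P^*$ for any finite number of repetitions.

**Lemma 3.1.** *From a phase program with $k$ registers one can construct an $f$-automaton with $k+1$ clocks whose runs between two designated locations have exactly the same set of costs as the complete executions.*

**Proof.** Use a clock $z$ and one clock $x_r$ per register. A free initial location has a single edge, which resets all clocks and leads to the entry. Measure time $\tau$ from this edge.

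The *phase* of a clock $x$ is $\{\tau-\nu(x)\}$. It is unchanged by delays and by resets made when $x$ has an integer value. Register $r$ is represented by the phase of $x_r$. The clock $z$ will be reset only at integer values, so it represents the constant $0$. The guard $x_r=0$ can hold only when $\{\tau\}=r$.

Each node becomes a free location with *wrapping loops*: for each clock $x$ and each $c\in\{1,2\}$, there is a self-loop with guard $x=c$ that resets $x$. These loops preserve phases. By taking them whenever they are enabled, a run can wait indefinitely, and after one time unit it has $z=\{\tau\}$ and $x_r=\{\tau-r\}$ for all $r$. The instructions are implemented as follows.

- For $r:=*$, use an unguarded edge resetting $x_r$. For $r:=r'$, add the guard $x_{r'}=0$.
- For assume $r\le r'$, use three successive edges with guards $z=0$, then $x_r=0$, then $x_{r'}=0\wedge z<1$. The two intermediate locations are free and have wrapping loops for all clocks except $z$. The edges must be taken at times $n$, $n+r$ and $n+r'$ for an integer $n$, which is possible exactly when $r\le r'$.
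- For shift$(r)$, enter a priced location with guard $x_r=0$. Leave it with guard $x_r\le1$, resetting $x_r$.
- For close$(r)$, enter a priced location with guard $x_r=0\wedge z<1$, so that $z=r$. Leave it with guard $z=1$.
- For split$(r)$, do the same with three priced locations in a row. The edge from the first to the second has guard $z<1$ and resets $x_r$. The edge from the second to the third is unguarded.

Priced locations have no loops. Every traversal of a gadget therefore performs its instruction at the stated cost. Conversely, after suitable waiting, every choice allowed by the instruction can be made. The invariants are respected because a gadget can be entered with all clocks below $1$ and then lasts at most one time unit. ∎

### 3.1 Proof of Theorem 2.1

Take $f=\varphi$ and $\alpha=\sqrt2-1$. Then
$$\varphi(t)=(t-\alpha)^2(t+1+\sqrt2)^2\ge(t-\alpha)^2\qquad(t\ge0).$$
Moreover, $\varphi$ is strictly decreasing on $[0,\alpha]$ and strictly increasing on $[\alpha,\infty)$.

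The *error* of a shift by $t$ is $t-\alpha$. If the absolute errors of $n$ shifts sum to $E$, the Cauchy–Schwarz inequality gives
$$\text{total cost of these shifts}\ \ge\ E^2/n. \tag{1}$$

We need two standard facts about $\alpha$.

**Lemma 3.2.**

(a) *$\|n\alpha\|\ge 1/(4n)$ for every integer $n\ge1$.*

(b) *For every real $w$ and integer $Q\ge1$, some $n\in\{1,\dots,Q\}$ satisfies $\|w+n\alpha\|\le3/Q$.*

**Proof.** (a) Let $j$ be the integer nearest to $n\sqrt2$. Then
$$\|n\alpha\|=\frac{|2n^2-j^2|}{n\sqrt2+j}\ge\frac1{2\sqrt2\,n+1/2}\ge\frac1{4n}.$$

(b) Dirichlet's approximation theorem gives coprime integers $j,k$ with $1\le k\le Q$ and $|k\alpha-j|<1/Q$. By (a), $k>Q/4$. For $1\le n\le k$, the numbers $nj/k$ cover all multiples of $1/k$ modulo $1$. Some such $n$ therefore has $\|w+nj/k\|\le1/(2k)<2/Q$. Finally, $|n\alpha-nj/k|<1/Q$. ∎

**Arithmetic machines.** An *arithmetic machine* is a finite directed graph with an initial and a final state. Each edge has a label $(k,j,k',j')\in\mathbb N^4$, and some edges are *marked*. The machine holds one natural number, initially $1$. An edge can be taken when this number equals $ki+j$ for some $i\in\mathbb N$, and it replaces the number by $k'i+j'$. The machine *generates* $m$ if some computation from the initial to the final state takes marked edges exactly $m$ times.

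**Lemma 3.3.** *From an enumeration algorithm for a set $W\subseteq\mathbb N$, one can construct an arithmetic machine generating exactly $W$.*

**Proof.** This is Minsky's prime encoding [16]. Construct a counter machine that halts exactly when the input in its first counter belongs to $W$. Represent its counters by exponents of distinct primes, using $2$ for the first. For the counter with prime $p$, an increment is $(1,0,p,0)$, a decrement is $(p,0,1,0)$, and a successful zero test is a choice among $(p,j,p,j)$ with $0<j<p$. Add an initial state with a marked loop $(1,0,2,0)$ and an edge $(1,0,1,0)$ to the start of the counter machine. Mark no other edge. ∎

**Construction.** Let $\kappa=\inf_n\kappa_n$, and choose an integer $K\ge1$ with $\kappa_0/K\le2^{-22}$. Since $\varphi(\alpha)=0$ and $\varphi(1/2)=1/16$, there is a unique $\beta\in[\alpha,1/2)$ with $\varphi(\beta)=\kappa/K$. Define
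$$W=\Big\{m\ge1:\ \beta+\tfrac1m<\{m\alpha\}<1-\tfrac1m\Big\}.$$
For $\gamma\in\mathbb Q(\sqrt2)$, we have $\beta<\gamma$ if and only if $\gamma>\alpha$ and $\kappa_n/K<\varphi(\gamma)$ for some $n$. We can therefore enumerate $W$, and construct an arithmetic machine $M$ generating it.

Our program has the twelve registers
$$y,\ a,\ b,\ d,\ o,\ u,\ p_1,\ q_1,\ p_2,\ q_2,\ p_3,\ q_3 .$$
It first chooses $y$ and pays $\varphi(y)$. The remainder of the program will be executable for free if $y>\beta$, and will be expensive otherwise.

The registers $a,b,d$ simulate $M$, with an integer $n$ represented by $\{n\alpha\}$. The register $o$ counts marked edges. The register $u$ is a timer: it moves along with the simulation and must avoid the three open intervals $(p_i,q_i)$.

```
step(r):
    shift(r); shift(u);
    for i = 1,2,3: assume (u ≤ p_i or q_i ≤ u)

Check:
    u := *; a := 0; o := 0; step(a);
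    follow any path of M from its initial to its final state,
    executing for each edge with label (k,j,k',j'):
        d := 0; b := 0;
        step(d)^j; step(b)^j';
        ( step(d)^k; step(b)^k' )*;
        assume a = d; a := b;
        if the edge is marked: step(o)
    assume o ≤ y

Sweep_i(P):
    p_i := 0;
    ( q_i := *; assume p_i ≤ q_i; P; p_i := q_i )*;
    assume p_i = y

Main:
    y := 0; shift(y);
    Sweep_1(Sweep_2(Sweep_3(Check)))
```

We call the first shift in step$(r)$ a *work shift* and the second a *timer shift*. Check does not modify $y$, $p_i$ or $q_i$. For a call of Check, put $h_i=q_i-p_i\ge0$.

**Lemma 3.4.** *For every $y\in(\beta,1)$ there is $\delta>0$ such that Check can be completed at cost zero whenever $h_1,h_2,h_3\le\delta$.*

**Proof.** Fix a closed interval of positive length inside $(\beta,y)$. As $\alpha$ is irrational, this interval contains $\{m\alpha\}$ for infinitely many $m$. All sufficiently large such $m$ belong to $W$.

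Fix one of them and a computation of $M$ generating it. Simulate this computation with every shift equal to $\alpha$. The cost is zero, all assumptions $a=d$ hold, and at the end $o=\{m\alpha\}\le y$.

Let $N$ be the number of calls of step in this simulation. It does not depend on the intervals. An initial timer value $u_0$ violates an assumption only if $\{u_0+n\alpha\}\in(p_i,q_i)$ for some $1\le n\le N$ and some $i$. The set of such $u_0$ has measure at most $N(h_1+h_2+h_3)$. For $\delta=1/(4N)$ this is less than $1$, so a suitable $u_0$ exists. ∎

**Lemma 3.5.** *If $y\le\beta$, every completed call of Check costs at least $2^{-16}h_1h_2h_3$.*

**Proof.** Let $N\ge1$ be the number of calls of step, and let $E$ be the sum of the absolute errors of the $N$ work shifts. We first show that
$$E\ge\frac1{4N}. \tag{2}$$

Suppose otherwise. Once initialized, each of $a,b,d,o$ holds a value obtained from $0$ by a set of work shifts, where $a:=b$ passes the set of $b$ to $a$. Call the size of this set the *count* of the register. A register with count $n$ is congruent modulo $1$ to $n\alpha$ plus the errors of the shifts in its set.

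At an assumption $a=d$, the sets of $a$ and $d$ are disjoint. Their counts $n,n'\le N$ therefore satisfy
$$\|(n-n')\alpha\|\le E<\frac1{4N}.$$
Lemma 3.2(a) gives $n=n'$. At this point the counts of $d$ and $b$ are $ki+j$ and $k'i+j'$, where $i$ is the number of iterations of the starred loop. Thus the successive counts of $a$ form a computation of $M$.

The final count $m$ of $o$ consequently belongs to $W$. Since $1\le m\le N$, we have $E<1/m$. By the definition of $W$, changing $\{m\alpha\}$ by less than $1/m$ gives a number in $(\beta,1)$. Hence $o>\beta\ge y$, contradicting the last assumption of Check. This proves (2).

Now let $h=\max_i h_i<1$. We may assume $h>0$. Put $Q=\lceil12/h\rceil\le13/h$.

If $N\le Q$, then by (1) and (2) the work shifts cost at least
$$\frac1{16N^3}\ge\frac{h^3}{16\cdot13^3}\ge2^{-16}h^3 .$$

If $N>Q$, let $u_0$ be the initial timer value and let $\mu$ be the midpoint of an interval $(p_i,q_i)$ of length $h$. By Lemma 3.2(b), some $n\in\{1,\dots,Q\}$ satisfies $\|u_0+n\alpha-\mu\|\le h/4$. After the $n$th timer shift, $u$ lies outside that interval, so $\|u-\mu\|\ge h/2$. The absolute errors of the first $n$ timer shifts thus sum to at least $h/4$. By (1), these shifts cost at least
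$$\frac{h^2}{16Q}\ge\frac{h^3}{208}.$$

In both cases the cost is at least $2^{-16}h^3\ge2^{-16}h_1h_2h_3$. ∎

**Proof of Theorem 2.1.** We show that the infimum cost of Main is $\kappa/K$.

For any $y\in(\beta,1)$, choose $y$ at cost $\varphi(y)$ and let every sweep use intervals of length at most the $\delta$ of Lemma 3.4. No further cost is needed. Letting $y$ decrease to $\beta$ shows that the infimum is at most $\varphi(\beta)=\kappa/K$.

Conversely, take any complete execution. Its first shift costs at least $\varphi(y)$, because either its delay is $y$, or its delay is $1$ and $y=0$, and $\varphi(1)>\varphi(0)$. There are three cases.

- If $y>\beta$, the cost is at least $\varphi(y)>\kappa/K$.
- If $y<1/4$, the cost is at least $\varphi(1/4)=49/256>\kappa/K$.
- Suppose $1/4\le y\le\beta$. In each execution of Sweep$_i$, the lengths $h_i$ sum to $y$. Summing from the innermost sweep outwards gives $\sum h_1h_2h_3=y^3$, where the sum ranges over all calls of Check. By Lemma 3.5, the cost is at least $2^{-16}y^3\ge2^{-22}\ge\kappa/K$.

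Main assigns every register before reading it. Therefore $K$ consecutive copies of Main, on the same twelve registers, have infimum cost $\kappa$. Lemma 3.1 gives the required automaton with 13 clocks. ∎

### 3.2 Proof of Corollary 2.2

For part 1, take a Turing machine. Put $\kappa_n=0$ if it halts within $n$ steps, and $\kappa_n=\Gamma$ otherwise. Theorem 2.1 gives optimal cost $0$ if the machine halts and $\Gamma$ if it does not.

Next, fix a polynomial PTA, a finite sequence of edges and a rational $B'$. The existence of a run along these edges with cost below $B'$ is a first-order sentence over the ordered field of reals, so it is decidable by Tarski's theorem [19]. Hence the rationals $B'>\mathsf{OptCost}$ can be enumerated, uniformly in the PTA. Every finite optimal cost is therefore upper semicomputable. Together with Theorem 2.1, this proves part 3.

We have $\mathsf{OptCost}\le B$ if and only if $\mathsf{OptCost}<B+1/n$ for every $n\ge1$, so the problem is in $\Pi^0_2$. For hardness, recall that infiniteness of a computably enumerable set is $\Pi^0_2$-complete [18]. Let $e_n$ be the number of distinct elements enumerated within $n$ steps, and put $\kappa_n=1/(1+e_n)$. Then $\inf_n\kappa_n=0$ exactly when the set is infinite. Theorem 2.1 now gives part 2. ∎

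**Lipschitz-continuous prices.** The automata of Theorem 2.1 have bounded clocks, and their priced delays are at most $1$. Replacing $\varphi(t)$ by the Lipschitz-continuous function $\varphi(\min(t,1))$ changes no cost.

Taking $\Gamma=2$, $B=0$ and $\varepsilon=1$ in part 1 shows that [5, Theorem 2.3] is false. It remains false when read as a promise problem that only separates $\mathsf{OptCost}\le B$ from $\mathsf{OptCost}>B+\varepsilon$. The argument in [5] multiplies the approximation error of one delay by the diameter of the region graph, but nearly optimal runs can be much longer than that diameter.

## 4 Undecidable Subclasses

The first two proofs use deterministic two-counter machines started with $c_1=c_2=0$, whose halting problem is undecidable [16]. An instruction is an increment, a test, or HALT. A test takes one branch if its counter is zero. Otherwise it decrements the counter and takes the other branch.

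### 4.1 Proof of Theorem 2.3

Take $f(t)=t^2$ and three registers $r_0,r_1,r_2$. Write $s_i=1-r_i$, so that initially $s_i=1$. Suppose that a split changes one of these numbers from $s$ to $s'$. Then $t_1=s-s'$ and $t_2+t_3=s'$, so its cost is
$$t_1^2+t_2^2+t_3^2=\frac{s^2-s'^2}{2}+\frac{(s-2s')^2+(t_2-t_3)^2}{2}. \tag{3}$$
The first term telescopes along an execution. The second vanishes when $s'=s/2$ and $t_2=t_3$. We call such a split *exact*.

Let $e_i$ be the number of splits applied to $r_i$ so far. We represent $c_i$ by $e_i-e_0$. The program has a node for each machine instruction. The simulation of an instruction other than HALT first splits all three registers, and then proceeds as follows.

- For an increment of $c_i$, execute split$(r_i)$.
- For the zero branch of a test of $c_i$, assume $r_i=r_0$.
- For the other branch, execute split$(r_0)$ and split$(r_{3-i})$, and then assume $r_0\le r_i$.

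From every instruction node, including HALT, the program may instead go to the exit by executing close$(r_0)$, close$(r_1)$ and close$(r_2)$. This costs $s_0^2+s_1^2+s_2^2$. By (3), a complete execution with final values $s_0,s_1,s_2$ has cost
$$\frac32+\frac{s_0^2+s_1^2+s_2^2}{2}+\sum_{\text{splits}}\frac{(s-2s')^2+(t_2-t_3)^2}{2}. \tag{4}$$

Suppose the machine does not halt. Simulate $n$ instructions with exact splits and then exit. Throughout, $s_i=2^{-e_i}$, so all assumptions hold. At the end $e_i\ge n$, and the cost is at most $\frac32+\frac32\,4^{-n}$. Hence the infimum is $3/2$.

Suppose the machine reaches HALT after $n$ instructions, and put $\eta=2^{-2n-3}$. We claim that every complete execution costs at least $3/2+\eta^2/2$. This follows from (4) if some split has $|s-2s'|>\eta$.

Otherwise, $|s_i-2^{-e_i}|\le\eta$ holds throughout. This follows by induction from
$$|s'-2^{-e-1}|\le\tfrac12|2s'-s|+\tfrac12|s-2^{-e}|.$$
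During the first $n$ instructions all $e_i$ are at most $2n$, so distinct numbers $2^{-e_i}$ differ by at least $8\eta$. A successful assumption $r_i=r_0$ therefore implies $e_i=e_0$, and a successful assumption $r_0\le r_i$ implies $e_0\le e_i$.

The execution thus follows the machine. It exits after at most $n$ instructions, with $s_0\ge2^{-2n}-\eta\ge\eta$. The claim again follows from (4).

So the infimum is at most $3/2$ exactly when the machine does not halt. Lemma 3.1 gives a $t^2$-automaton with four clocks. ∎

### 4.2 Proof of Theorem 2.4

We simulate the machine by rational maps of one variable, an idea due to Kurganskyy, Potapov, and Sancho-Caparrini [13]. Use a single register $r$, and hence two clocks. We add two instructions to Lemma 3.1.

- For $g=P/Q$ with coprime $P,Q\in\mathbb Q[r]$, the instruction apply$(g)$ replaces $r$ by any $r'\in[0,1)$ at cost $(Q(r)r'-P(r))^2$. To implement it, enter a location with guard $x_r=0\wedge z<1$, so that $z=r$. Give it the price $\big(Q(z)(z+t-1)-P(z)\big)^2$, and leave it with guard $1\le z<2$, resetting $x_r$. Both clocks stay below $2$.
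- The instruction stop leads to the exit at cost $r^2$. It uses a location entered in the same way, with price $z^2$ and an unguarded outgoing edge.

By coprimality, apply$(g)$ has cost zero exactly when $g(r)$ is defined and $r'=g(r)$.

For $p\in\{2,3\}$ and $1\le j\le p$, define
$$\mathrm{Res}(p,j):\quad \text{apply}\Big(\frac r{1+r^2}\Big);\quad \text{apply}\Big(\frac r{1-pr}\Big)^{*};\quad \text{apply}\Big(\frac{1-jr}{r}\Big).$$
Consider a zero-cost execution of this block from $r=1/n$, where $n\ge2$ is an integer. After $i$ iterations of the loop,
$$r=\frac1{n-ip+1/n}.$$
This value belongs to $[0,1]$ exactly when $n-ip\ge1$, and then it belongs to $(0,1)$. In particular, the loop has at most $n$ iterations.

The last instruction must produce $n-ip-j+1/n$, which belongs to $[0,1]$ exactly when $n=ip+j$. Thus the block can be completed at cost zero if and only if $n\equiv j\pmod p$, and in that case it restores $r=1/n$.

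Represent the configuration after $e$ instructions by $r=1/n$, where $n=2^{c_1}3^{c_2}5^{e+1}$. The program starts with apply$(1/5)$. For the counter with prime $p$, an increment is apply$(r/(5p))$. A test chooses $j$ and executes $\mathrm{Res}(p,j)$. If $j<p$, it executes apply$(r/5)$ and takes the zero branch. If $j=p$, it executes apply$(pr/5)$ and takes the other branch. Every instruction node, including HALT, offers stop. All prices have degree at most six.

If the machine does not halt, simulating $e$ instructions and stopping costs at most $25^{-e-1}$. Hence $\mathsf{OptCost}=0$.

Suppose it halts. Allow register values in the closed interval $[0,1]$, which can only lower the infimum. By the analysis above, zero-cost executions follow the machine, so their lengths are all smaller than some integer $D$. None is complete, because they have $r>0$ at every instruction node.

Consider the finitely many paths from the entry that have length $D$ or reach the exit sooner. On each, the cost is a continuous and strictly positive function of the chosen register values, which range over a compact cube. These costs therefore have a common positive lower bound. Every complete execution begins with one of these paths, so $\mathsf{OptCost}>0$. ∎

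### 4.3 Proof of Theorem 2.5

By Matiyasevich's theorem [14], solvability of polynomial equations with integer coefficients over $\mathbb N$ is undecidable. Introducing unknowns for subterms, we may consider systems $S$ in unknowns $n_1,\dots,n_k$ whose equations have the forms
$$n_i=1,\qquad n_i=n_j,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l\ \ (i<j).$$

**Reduction to one squaring.** Replace each product $n_in_j$ by an unknown $y_{ij}$, and each remaining $n_i$ by $y_i$. Let $\Lambda$ be the set of solutions over $\mathbb N$ of the resulting linear system, in all the unknowns $y_i$ and $y_{ij}$ with $i<j$. With $p_1,\dots,p_k$ distinct primes, put
$$U=\Big\{1+\sum_i n_i\sqrt{p_i}\ :\ n\in\mathbb N^k\Big\},$$
$$V=\Big\{1+w+\sum_i y_i\sqrt{4p_i}+\sum_{i<j}y_{ij}\sqrt{4p_ip_j}\ :\ w\in\mathbb N,\ y\in\Lambda\Big\}.$$
We have
$$\Big(1+\sum_i n_i\sqrt{p_i}\Big)^2=1+\sum_i p_in_i^2+\sum_i n_i\sqrt{4p_i}+\sum_{i<j}n_in_j\sqrt{4p_ip_j}.$$
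Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [4]. Comparing coefficients gives
$$S\text{ is solvable}\iff u^2=v\text{ for some }u\in U,\ v\in V. \tag{5}$$

Define the *value* of a word $\rho_1\cdots\rho_n$ of positive integers to be $1+\sum_j\sqrt{\rho_j}$. By Ginsburg and Spanier [9], $\Lambda$ is effectively a finite union of sets $\mathbf b+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_h$ with vectors over $\mathbb N$. Such a set consists of the letter counts of the words in a regular language $w_0w_1^*\cdots w_h^*$.

We can therefore construct finite automata $G_U$ and $G_V$, without empty transitions, whose accepted words have exactly the values in $U$ and $V$ respectively. The letters of $G_U$ are the $p_i$. Those of $G_V$ are $1$, the $4p_i$ and the $4p_ip_j$.

**Construction.** The PTA has a clock $x$, free locations $\ell$ and $\ell'$, a location $c$, and one location for each transition of $G_U$ and $G_V$. Connect them so that the paths from $\ell$ to $\ell'$ are exactly the sequences
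$$\ell,\quad\text{an accepting path of }G_U,\quad c,\quad\text{an accepting path of }G_V,\quad\ell'.$$
Edges leaving $\ell$ require $x=0$, and edges entering $\ell'$ require $x=2$. Edges entering $c$ require $x<1$, and edges leaving $c$ require $x>1$. There are no resets.

Write $\xi=1-x$ and $\xi'=1-x-t$. A location for a transition with letter $\rho$ has price
$$\big(t^2-\rho\,\xi^2\xi'^2\big)^2,$$
and $c$ has price $(\xi^2+\xi')^2$. These polynomials have degree at most eight.

Call $1/|1-x|$ the *height* of a clock value $x\ne1$. The height starts at $1$ and is non-decreasing before $c$. After $c$ it is non-increasing and ends at $1$. During a visit to a letter location, $\xi$ and $\xi'$ are non-zero and have the same sign. The absolute change of height is $\Delta=t/(\xi\xi')$, and the price of the visit is
$$(\xi\xi')^4(\Delta^2-\rho)^2. \tag{6}$$

Let $u$ and $v$ be the heights on entering and leaving $c$. Then $u-1$ is the sum of the $\Delta$'s before $c$, and $v-1$ is their sum after $c$. The price paid at $c$ is
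$$\Big(\frac{u^2-v}{u^2v}\Big)^2. \tag{7}$$

**Proof of part 1.** By (6) and (7), a run has cost zero exactly when $\Delta=\sqrt\rho$ at every letter and $u^2=v$. In such a run, $u\in U$ and $v\in V$.

Conversely, any two accepted words yield a run with $\Delta=\sqrt\rho$ at every letter: realize a height $H$ by $x=1-1/H$ before $c$, and by $x=1+1/H$ after $c$. In this run, $u$ and $v$ are the values of the two words. By (5), a zero-cost run exists if and only if $S$ is solvable.

**Proof of part 2.** Put $D=2^k$ and $m=2D+6$. Add to the price of $c$ the polynomial
$$(1-\sigma^{2m})^2,\qquad\text{where }\sigma=-\xi\xi'/5 .$$
On a run, $\sigma=1/(5uv)\in(0,1/5]$. If $S$ is solvable, the run from part 1 now costs $(1-\sigma^{2m})^2<1$.

Conversely, suppose that a run costs less than $1$. Each of its terms (6) and (7) is then at most
$$1-(1-\sigma^{2m})^2\le2\sigma^{2m}\le\sigma^{2m-2}.$$
Put $\eta=\sigma^{m-5}\le\sigma$. At every letter we have $|\xi|,|\xi'|\ge\sigma$, so (6) gives
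$$|\Delta-\sqrt\rho|\le|\Delta^2-\rho|\le\eta .$$
Since $u^2v\le\sigma^{-3}$, (7) gives $|u^2-v|\le\eta$.

In particular, every $\Delta$ is at least $1/2$. The two words read by the run thus have lengths at most $2u$ and $2v$, both at most $1/\sigma$. Their values $u_*\in U$ and $v_*\in V$ satisfy
$$|u_*-u|\le\eta/\sigma\le1,\qquad|v_*-v|\le\eta/\sigma\le1 .$$
Hence $u_*\le2u$ and $v_*\le2v$. For $\theta=u_*^2-v_*$ we obtain
$$|\theta|\le|u_*^2-u^2|+|u^2-v|+|v-v_*|\le(3u+2)\,\eta/\sigma\le\sigma^{m-7}.$$

The number $\theta$ is an algebraic integer in $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_k})$, a field of degree $D$. Its conjugates arise by changing signs of square roots, so each has absolute value at most
$$u_*^2+v_*\le4u^2+2v\le\sigma^{-2}.$$
The norm of $\theta$ is therefore an integer of absolute value at most
$$\sigma^{m-7}\,\sigma^{-2(D-1)}=\sigma<1 .$$
Thus $\theta=0$, and $S$ is solvable by (5). We conclude that $\mathsf{OptCost}(\ell,\ell')<1$ if and only if $S$ is solvable. ∎

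## 5 Conclusion and Future Work

One convex polynomial price of the delay and 13 clocks suffice to realize every non-negative upper semicomputable real as an optimal cost. This determines the degree of undecidability of optimal reachability for polynomial prices, and it rules out approximation even with bounded clocks and Lipschitz-continuous prices. The exact problem remains undecidable for the price $t^2$ with four clocks, and for clock-dependent polynomial prices with two.

Three questions remain open. First, Theorem 2.5 concerns zero-cost runs and strict thresholds, and does not settle whether $\mathsf{OptCost}\le B$ is decidable with one clock. Second, our inapproximability proof relies on the irrational zero of $\varphi$, and we do not know whether optimal costs of $t^2$-automata can be approximated. Third, we have not determined the least number of clocks for which Theorem 2.1 holds.
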